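# A Short Proof of Uniform-Price Implementation for Dynamic Agents with Bounded Price Impact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhang, Lian and Kalsi showed that their uniform-price mechanism implements the welfare-maximizing allocation in $\epsilon$-dominant strategy equilibrium. They assume that some price supports this allocation, that one bid moves each price by at most $\epsilon_1$, and that three Lipschitz conditions hold. This note proves the incentive claim in two inequalities, using only the Lipschitz condition on utility as a function of price, and obtains a smaller $\epsilon$. For their linear quadratic model, one scalar-product inequality replaces the implicit function argument. That part assumes compact nondegenerate parameters, capacities bounded below per agent, and a price set containing the clearing prices. With $N$ agents and a fixed horizon, it gives price impact $O(1/N)$ and $\epsilon=O(1/N^2)$.

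## I. Introduction

A coordinator who charges everyone the same unit price gives each agent a reason to misreport, since a false bid may move that price. Li, Zhang, Lian and Kalsi [1] bound this incentive for agents with private nonlinear dynamics over $K$ periods. Their main theorem (Propositions 1 and 2 of [1]) assumes a supporting price, a price impact of at most $\epsilon_1$, and Lipschitz constants $C_1,C_2,C_3$. These constants apply to utility in the action, utility in the price, and demand in the price, respectively. The conclusion is implementation with $\epsilon=K(C_1C_3+C_2)\epsilon_1$. The authors then apply the theorem to a linear quadratic model.

One line of related work explains why small price impact makes price taking nearly optimal. The principle goes back to Roberts and Postlewaite [2] and is developed by Azevedo and Budish [3]. Tanaka, Farokhi and Langbort [4] reach it by comparing clearing-price payments with Vickrey–Clarke–Groves payments. A second line gives rates. Zhang and Vasal [5] obtain an $O(1/N^2)$ incentive bound for finitely many types, each with a positive population share, using the implicit function theorem and a matrix mean inequality. Closest to Section IV is Watt [6], who connects strongly monotone demand with $O(1/N)$ price impact and approximate incentive compatibility. I cite that paper from memory and have not compared the proofs in detail. The stability of strongly monotone variational inequalities is classical; see Dafermos [7].

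The contribution here is to use these ideas to remove two steps from the proof in [1].

- The incentive proof in [1] tracks how a misreporting agent's plan changes with the price, and then how utility changes with the plan. Here the plan is held fixed and only its cost is recomputed. The constants $C_1$ and $C_3$ disappear, leaving $\epsilon=KC_2\epsilon_1$.
- The price-impact proof in [1] differentiates a piecewise-defined clearing equation and estimates an inverse Jacobian. Here two clearing prices are compared directly, whichever capacity constraints bind. The conditions on parameters, capacities and prices that this needs are (B1)–(B3) in Section IV.

The passage from incentive compatibility to implementation was already immediate in [1], and its argument is retained. No result from the references is used in the proofs.

Section II sets up the problem, Section III proves the main theorem, and Section IV treats the linear quadratic case.

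## II. Problem Formulation

### A. Individual Utilities

Agent $i\in\{1,\dots,N\}$ has a private type $\theta^i\in\Theta^i$ and receives a plan $a^i\in\Omega^i=\prod_{k=1}^K\Omega_k^i\subseteq\mathbb R^K$. From a given initial state, the plan determines a trajectory through
$$x_{k+1}^i=f_i(x_k^i,a_k^i;\theta_k^i).$$
At the price vector $p\in P\subseteq\mathbb R^K$, the stage utility is $U_k^i=V_k^i(x_k^i,a_k^i;\theta_k^i)-p_ka_k^i$. Let $v^i(a^i;\theta^i)$ be the sum of the valuations $V_k^i$ along the trajectory. The total utility is then
$$u^i(a^i,p;\theta^i)=v^i(a^i;\theta^i)-p\cdot a^i .$$
Inequalities between vectors are componentwise, and $|\cdot|$ is the Euclidean norm.

### B. The Design Problem

An allocation $a=(a^1,\dots,a^N)$ is *feasible* if $a^i\in\Omega^i$ for all $i$ and $\sum_i a^i\le D$, where $D\in\mathbb R^K$ lists the capacities. With procurement costs $\sigma_k$, its welfare is
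$$W(a;\theta)=\sum_i v^i(a^i;\theta^i)-\sum_k\sigma_k\Big(\sum_i a_k^i\Big).$$
The social choice $\phi(\theta)$ is the feasible allocation of greatest welfare.

A direct mechanism collects bids $r^i\in\Theta^i$ and returns an allocation $g_a(r)$ and a price $g_p(r)$.

**Definition 1.** The mechanism is *incentive compatible in $\epsilon$-dominant strategy equilibrium* if no agent, whatever its type and the other bids, can raise its true utility by more than $\epsilon$ through a false bid. If also $g_a(\theta)=\phi(\theta)$ for every $\theta$, the mechanism *implements $\phi$ in $\epsilon$-dominant strategy equilibrium*, with truthful bidding as the equilibrium.

## III. The Uniform-Price Mechanism

### A. The Mechanism

Define the price responses by
$$\mu^i(p,r^i)=\arg\max_{a^i\in\Omega^i}u^i(a^i,p;r^i),\qquad \mu(p,r)=\big(\mu^i(p,r^i)\big)_{i=1}^N .$$

**Definition 2** ([1]). The mechanism $\Gamma_c$ chooses $g_p(r)$ to maximize $W(\mu(p,r);r)$ over those $p\in P$ for which $\mu(p,r)$ is feasible. It allocates $g_a(r)=\mu(g_p(r),r)$.

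**Remark 1.** As in [1], we work in a setting where these maxima are attained, so that $\phi$ and $\Gamma_c$ are defined. Ties in $\mu^i$ and $g_p$ may be broken by any fixed rule. If welfare has several maximizers, read $g_a(\theta)=\phi(\theta)$ as saying that $g_a(\theta)$ is one of them. State constraints can be included by giving value $-\infty$ to plans that violate them.

### B. Properties of the Mechanism

The next two propositions make up the main theorem.

**Proposition 1.** *Assume the following.*

- *(A1) Along every plan that $\Gamma_c$ can assign, each $U_k^i$ is Lipschitz in $p_k$ with constant $C_2$.*
- *(A2) $|g_{k,p}(r^i,r^{-i})-g_{k,p}(\theta^i,r^{-i})|\le\epsilon_1$ for all $i,k,\theta^i,r$, where $g_{k,p}$ is the $k$th coordinate of $g_p$.*

*Then $\Gamma_c$ is incentive compatible in $\epsilon$-dominant strategy equilibrium with $\epsilon=KC_2\epsilon_1$.*

*Proof.* Fix $i$, $\theta^i$ and $r^{-i}$, and write $u=u^i(\cdot,\cdot\,;\theta^i)$. The truthful bid produces a price $p$ and the plan $\mu^i(p,\theta^i)$. Let another bid produce the price $q$ and the plan $b\in\Omega^i$. Then
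$$u(b,q)\ \le\ u(b,p)+KC_2\epsilon_1\ \le\ u\big(\mu^i(p,\theta^i),p\big)+KC_2\epsilon_1 .$$
The first inequality is (A1) and (A2), summed over the periods. The second is the definition of $\mu^i$. ∎

Both sides of the first inequality involve the same plan and the same true type, hence the same trajectory. This is why nothing is required of the dynamics. Since $KC_2\epsilon_1\le K(C_1C_3+C_2)\epsilon_1$, Proposition 1 of [1] follows.

**Definition 3.** The social choice function is *uniform-price implementable* if for each $\theta$ there is a $p\in P$ with $\mu(p,\theta)=\phi(\theta)$.

**Proposition 2.** *Suppose $\phi$ is uniform-price implementable and $\Gamma_c$ is incentive compatible in $\epsilon$-dominant strategy equilibrium. Then $\Gamma_c$ implements $\phi$ in $\epsilon$-dominant strategy equilibrium. Under (A1) and (A2), one may take $\epsilon=KC_2\epsilon_1$.*

*Proof.* The price supporting $\phi(\theta)$ is a candidate in Definition 2, so $W(g_a(\theta);\theta)\ge W(\phi(\theta);\theta)$. Since $g_a(\theta)$ is feasible, it maximizes welfare. ∎

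## IV. The Linear Quadratic Case

This section verifies the hypotheses of Propositions 1 and 2 for the linear quadratic model of [1].

### A. Problem Setup

Let $\Omega^i=\mathbb R^K$ and $\sigma_k(s)=w_ks$, where $w$ is the wholesale price vector. Omitting the agent index, the model is
$$x_{k+1}=Ax_k+B_ka_k,\qquad v(a;\theta)=\sum_{k=1}^K\beta_k(x_{k+1}-d_k)^2 .$$
Period $k$ penalizes the state reached after $a_k$, which is the convention behind the demand coefficients in [1, (20)]. The utility printed in [1] has $x_k$ in this place. Read literally, it would leave $a_K$ without a well-defined best response.

The first assumption concerns the parameters.

- **(B1)** For all types and bids, $(A,B,\beta,d,x_1)$ lies in one compact set $T$, on which $B_k\ne0$ and $\beta_k<0$ for all $k$.

The map $a\mapsto(x_2,\dots,x_{K+1})-d$ is affine, and its linear part $G$ is triangular with diagonal entries $B_k\neq0$. It therefore equals $G(a-c)$ for a unique $c$. With $H=(2G^{\top}\operatorname{diag}(-\beta)G)^{-1}$, we get
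$$v(a;\theta)=-\tfrac12(a-c)^{\top}H^{-1}(a-c),\qquad \mu(p,\theta)=c-Hp. \tag{1}$$
Both $c$ and the positive definite matrix $H$ are continuous on $T$. Hence there are constants $\bar c$ and $0<m\le M$ with $|c|\le\bar c$ and $mI\preceq H\preceq MI$ throughout $T$.

For a bid profile $r$, the excess demand is
$$z_r(p)=\sum_j\mu^j(p,r^j)-D=z_r(0)-S_rp,\qquad S_r=\sum_jH(r^j)\succeq mNI. \tag{2}$$

**Definition 4.** A pair $(p,y)$ is *complementary* if $p\ge w$, $y\le0$ and $(p-w)\cdot y=0$. A price $p$ *clears* $r$ if $(p,z_r(p))$ is complementary.

The other two assumptions concern capacities and prices.

- **(B2)** $D_k\ge-\delta N$ for all $k$, with a fixed $\delta\ge0$. Nonnegative capacities satisfy this with $\delta=0$.
- **(B3)** $P$ contains the clearing prices. The proof of Proposition 4 shows that a ball independent of $N$ suffices.

All constants below depend only on $K,T,w,\delta$. Remark 2 explains why (B1)–(B3) are implicit in [1].

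### B. Uniform-Price Implementability

**Proposition 3.** *Under (B1) and (B3), every bid profile $r$ has a unique clearing price $p$. It satisfies $\mu(p,r)=\phi(r)$ and $g_p(r)=p$. In particular, $\phi$ is uniform-price implementable.*

*Proof.* Let $p$ minimize the coercive quadratic $\frac12p^{\top}S_rp-z_r(0)\cdot p$ over $p\ge w$. Its $k$th partial derivative, $-z_{r,k}(p)$, is nonnegative there and vanishes if $p_k>w_k$. So $p$ clears $r$.

Now take any clearing price $p$ and apply the usual argument for the first welfare theorem. For feasible $a$,
$$W(a;r)=\sum_ju^j(a^j,p;r^j)+(p-w)\cdot\sum_ja^j .$$
The feasible allocation $\mu(p,r)$ uniquely maximizes the first term. It also attains the upper bound $(p-w)\cdot D$ on the second. So it is the unique welfare maximizer $\phi(r)$.

By (1), distinct prices give distinct allocations. Hence $p$ is the only clearing price and, as it lies in $P$, the only maximizer in Definition 2. ∎

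### C. Incentive Compatibility

Set
$$\rho=\frac{\bar c+M|w|+\delta\sqrt K}{m},\qquad R=\bar c+M(|w|+\rho).$$

**Proposition 4.** *Under (B1)–(B3), the response of any type to any clearing price has norm at most $R$. If $r$ and $s$ differ only in the bid of agent $i$, and $p=g_p(r)$, $q=g_p(s)$, then*
$$|p-q|\le\frac{|\mu^i(q,r^i)-\mu^i(q,s^i)|}{mN}\le\frac{2R}{mN}. \tag{3}$$

*Proof.* Let $p$ clear $r$, and let $(q,y)$ be any complementary pair. Then
$$(p-q)\cdot(z_r(p)-y)=-(p-w)\cdot y-(q-w)\cdot z_r(p)\ge0 .$$
Together with (2), this gives
$$mN|p-q|^2\le(p-q)\cdot\big(z_r(q)-z_r(p)\big)\le(p-q)\cdot\big(z_r(q)-y\big).$$
By the Cauchy–Schwarz inequality,
$$|p-q|\le\frac{|z_r(q)-y|}{mN}. \tag{4}$$

First take $q=w$ and $y=\min(z_r(w),0)$. Then $z_r(w)-y$ is the positive part of $z_r(w)$, whose norm is at most $N(\bar c+M|w|+\delta\sqrt K)$ by (1) and (B2). Thus every clearing price lies within $\rho$ of $w$, and (1) gives the bound $R$.

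Next take $q=g_p(s)$ and $y=z_s(q)$. The other agents cancel in $z_r(q)-z_s(q)$, so (4) gives (3). ∎

Since $U_k^i$ has slope $-a_k^i$ in $p_k$, Proposition 4 gives (A1) with $C_2=R$ and (A2) with $\epsilon_1=2R/(mN)$. By Propositions 1–3, $\Gamma_c$ implements $\phi$ with $\epsilon=2KR^2/(mN)$. This completes the proof of the linear quadratic result of [1].

A better rate follows by also counting what the agent loses from receiving the wrong plan. The same split into a price benefit and a distortion cost is used by Nguyen [8, §3.2] for random assignment.

**Corollary 1.** *Under (B1)–(B3), $\Gamma_c$ implements $\phi$ in $\epsilon$-dominant strategy equilibrium with $\epsilon=MR^2/(2m^2N^2)$.*

*Proof.* Take $u,p,q,b$ as in the proof of Proposition 1, and put $\hat a=\mu^i(q,\theta^i)$ and $t=|b-\hat a|$. The quadratic $u(\cdot,q)$ has maximizer $\hat a$ and Hessian $-H^{-1}$, so
$$u(b,q)\le u(\hat a,q)-\frac{t^2}{2M}=u(\hat a,p)+(p-q)\cdot\hat a-\frac{t^2}{2M}.$$
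Proposition 4 gives $|\hat a|\le R$ and $|p-q|\le t/(mN)$. Also $u(\hat a,p)\le u(\mu^i(p,\theta^i),p)$. The gain from the false bid is therefore at most
$$\frac{Rt}{mN}-\frac{t^2}{2M}\le\frac{MR^2}{2m^2N^2}.$$
Propositions 2 and 3 finish the proof. ∎

**Remark 2.** In [1], bids are bounded, prices lie in a compact set, and the multiplier price is treated as admissible. Conditions (B1)–(B3) make these assumptions precise.

Condition (B3) is necessary for uniform-price implementability, since only the clearing price supports $\phi(r)$. Condition (B2) follows from (1) whenever a price with feasible demand exists in a bounded set independent of $N$.

The $O(1/N)$ price bound can fail if $\beta$ may approach zero or if (B2) is dropped. Take $K=1$, $w=0$, $A=x_1=1$, $B=-1$, $d=0$ and $\beta=-1/(2h)$, so that demand is $1-hp$. If one agent bids $h$, the others bid $1$, and $D\le N$, the clearing price is $(N-D)/(N-1+h)$. For $D=0$, letting $h$ grow from $1$ to infinity moves the price from $1$ toward $0$. For $D=N-N^2$, changing $h$ from $1$ to $2$ moves it by $N/(N+1)$.

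## V. Conclusion

Given a supporting price, bounded price impact and utility that is Lipschitz in the price, the main theorem of [1] follows by evaluating the deviator's plan at the truthful price. In the linear quadratic model under (B1)–(B3), inequality (4) bounds both the level of prices and the effect of one bid. For general nonlinear dynamics, the supporting price and the price-impact bound remain hypotheses, as they are in [1].
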